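# Differential Equation-Constrained Regression with the Optimal Trade-off Between Efficiency and Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regression function satisfies $g'=\lambda g$, the degree-$k$ constrained estimator of Ge and Braun has bias of order $h^{k+1}$ or $h^{k+2}$ and variance of order $1/(nh)$. For Gaussian errors, we construct an estimator that is exactly unbiased under this equation and whose variance is at most $1+\eta$ times the Cramér–Rao bound. If the equation fails by an unknown amount $\delta$, its worst-case mean squared error is the smallest possible for an estimator of that efficiency, up to a factor that tends to one as $\eta\to0$. This factor is uniform over the sample size, the design, the evaluation point, $\delta$, and the norm that measures $\delta$. For fixed $\eta$, a bounded residual and a design density $f$, the optimal risk is asymptotic to $\{\sigma^2\delta\log(n\delta^2)/(nf(x_0))\}^{2/3}$. The same risk is attained for nonlinear equations with unknown parameters and unknown error variance.

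**Keywords:** Nonparametric regression; Differential equations; Model misspecification; Adaptive estimation; Efficiency.

## 1. Introduction

A differential equation proposed for a growth curve is seldom exactly right. An estimator that uses it should be accurate when it holds and should lose as little as possible when it fails, by whatever amount.

Ge and Braun [12, 13], following Ding and Wu [6], build the equation into local polynomial regression. The main theorems of [13] give the interior bias and variance of the resulting $\mathrm{DE}_k$ estimator for exponential growth, and [14] extends them to nonlinear equations. These theorems assume that the equation is correct, and the variance stays of nonparametric order. Least squares has variance of order $1/n$, but it is inconsistent when the equation is wrong. For approximately valid equations, Doumèche [9] and Gogolashvili [15] recently obtained minimax rates in integrated squared error, up to constant or logarithmic factors.

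We aim to determine the best attainable compromise at a point, including the leading constant. Theorem 1 gives an estimator with zero bias and nearly minimal variance under the equation, and bounds its risk at every level of misspecification. Theorem 2 shows that no equally efficient estimator does appreciably better at any level. Both are finite-sample results for arbitrary designs. Theorem 3 evaluates the optimal risk, and Theorem 4 allows a nonlinear equation with unknown parameters.

Minimizing maximum risk subject to doing well on a submodel goes back to Hodges and Lehmann [17] and Bickel [2, 3]. Armstrong, Kline and Sun [1] compute rules that adapt to an unknown bound on a low-dimensional bias. In nonparametric problems, Lepski [19] and Brown and Low [4] showed that pointwise adaptation costs a logarithm. Lepski and Spokoiny [20] and Klemelä and Tsybakov [18] found exact asymptotic constants for smoothness scales in white noise. Cai and Low [5] treat general convex classes, up to constant factors. To our knowledge, the new feature here is a leading constant of one that holds uniformly over designs and infinite-dimensional misspecification classes, at all radii at once, together with near-efficiency under the model.

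Section 2 sets out the regression model and Section 3 the exponential case. Section 4 defines the estimator. Section 5 states its properties, Section 6 examines the misspecified curves considered in [13], and Section 7 discusses limitations. The theorems are proved in the Appendix.

## 2. Differential Equation-constrained Regression Model

We observe
$$
y_i=g(x_i)+\varepsilon_i,\qquad g'(x)=F(x,g(x),\lambda)+r(x),\qquad x_i\in[a,b],\quad i=1,\dots,n. \tag{1}
$$
The unknown residual $r$ is zero when the model is correctly specified. The target is $g(x_0)$ for a given $x_0\in[a,b]$. Bias, variance and $\mathrm{MSE}(\hat g,g)=\mathrm E\{\hat g-g(x_0)\}^2$ are conditional on the design throughout.

Write $\sigma_i^2=\mathrm{Var}(\varepsilon_i)$, $Y=(y_i/\sigma_i)_{i\le n}$ and $Xg=(g(x_i)/\sigma_i)_{i\le n}$. The Euclidean norm is $|\cdot|$.

## 3. Local Exponential Growth Model

Let $F(x,g,\lambda)=\lambda g$, with $\lambda$ known as in the theorems of [13]. Choose any norm $\|\cdot\|$ for the residual that dominates a positive multiple of the $L^1$ norm, such as a supremum, Sobolev or Hölder norm. Put
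$$
N(g)=\|g'-\lambda g\|,\qquad \mathcal G(\delta)=\{g:N(g)\le\delta\},\qquad \mathcal M=\mathcal G(0).
$$
Thus $\mathcal M$ consists of the multiples of $e^{\lambda x}$.

Let $P$ be the orthogonal projection onto $X\mathcal M$, and let $Q=I-P$. The weighted least-squares estimator is $T_0=\langle w_0,Y\rangle$, where $w_0\in X\mathcal M$ satisfies $\langle w_0,X\ell\rangle=\ell(x_0)$ for all $\ell\in\mathcal M$. Its variance $v^2=|w_0|^2$ is the Cramér–Rao bound for Gaussian errors. In the exponential model,
$$
v^{-2}=\sum_i\sigma_i^{-2}e^{2\lambda(x_i-x_0)} .
$$
The bias of $T_0$ is $-\phi(g)$, where $\phi(g)=g(x_0)-\langle w_0,Xg\rangle$.

Our benchmark is the smallest worst-case risk compatible with a relative loss of efficiency $\eta>0$:
$$
\mathcal R(\delta,\eta)=\inf\Big\{\sup_{g\in\mathcal G(\delta)}\mathrm{MSE}(\hat g,g)\;:\;\sup_{g\in\mathcal M}\mathrm{MSE}(\hat g,g)\le(1+\eta)v^2\Big\}. \tag{2}
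$$
The infimum is over all estimators, including nonlinear ones and ones that use $\delta$. We will describe it through the modulus of continuity
$$
\omega(\delta,t)=\sup\{\phi(g):N(g)\le\delta,\ |QXg|\le t\}.
$$
This is the largest least-squares bias that can be caused by a curve lying within $t$ standard errors of the model.

## 4. Differential Equation-constrained Regression Estimation

The linear estimators that are unbiased on $\mathcal M$ are $T_0+\langle u,Y\rangle$, with $u$ in the range of $Q$. Such an estimator has variance $v^2+|u|^2$. Its maximum absolute bias over $\mathcal G(\delta)$ is $\delta\beta(u)$, where
$$
\beta(u)=\sup_{N(g)\le1}|\phi(g)-\langle u,Xg\rangle| .
$$

Fix $\eta>0$ and define
$$
\kappa=\sqrt\eta\,v,\qquad v_+=v+e\kappa,\qquad \tau(s)=2\Big(\log\frac{v_++s}{\kappa}\Big)^{1/2}\ \ge 2\qquad(s\ge0).
$$
Define $0=s_0<s_1<\cdots$ by $\tau(s_j)^4=\tau(0)^4+4j$, and write $\tau_j=\tau(s_j)$. Let $u_j$ minimize $\beta(u)$ subject to $|u|\le s_j$. Set $\beta_j=\beta(u_j)$ and $T_j=T_0+\langle u_j,Y\rangle$. Let $J$ be the first index for which $\beta_J=\min_u\beta(u)$; it is finite by Lemma 1 in the Appendix.

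Starting from $\tilde g^{(0)}=T_0$, compute
$$
\tilde g^{(j)}=\operatorname{median}\{T_j-c_j,\ \tilde g^{(j-1)},\ T_j+c_j\},\qquad c_j=(\tau_j+1)s_j,\quad j=1,\dots,J. \tag{3}
$$
The *clipped DE estimator* is $\tilde g_\eta=\tilde g^{(J)}$. It does not use $\delta$. Each step moves the current estimate just far enough to agree with a less biased one. The rule is a variant of Lepski's method [19], of the intersection of confidence intervals [16], and of limited translation [10].

For the supremum norm, the $T_j$ are DE-constrained kernel estimators. Put $\rho(x)=|\int_{x_0}^xe^{-\lambda(z-x_0)}dz|$ and $g_h(x)=e^{\lambda(x-x_0)}(h-\rho(x))_+$, and let
$$
T^{(h)}=\frac{\sum_i\sigma_i^{-2}e^{\lambda(x_i-x_0)}(h-\rho(x_i))_+\,y_i}{\sum_i\sigma_i^{-2}e^{2\lambda(x_i-x_0)}(h-\rho(x_i))_+}. \tag{4}
$$
This is the $k\to\infty$ limit of $\mathrm{DE}_k$ with a skewed triangular kernel.

To see that (4) is optimal, note that $g=e^{\lambda(x-x_0)}G$ has $N(g)\le1$ exactly when $|G'|\le|\rho'|$. The worst bias of (4) therefore occurs at $g_h$. Its weight vector is proportional to $Xg_h$, so by the Cauchy–Schwarz inequality no linear estimator of smaller variance has smaller bias at $g_h$. As $h$ decreases from $\infty$ to $\min_i\rho(x_i)$, (4) moves continuously from $T_0$ to a nearest-neighbor estimator, whose bias $\min_i\rho(x_i)$ is the least possible. Each $T_j$ may thus be taken from this family. Optimal weights of this kind go back to Sacks and Ylvisaker [22].

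## 5. Finite-Sample and Asymptotic Properties

The first two theorems use the following assumptions.

**(I)** The errors are independent and $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$, with known $\sigma_i>0$.

**(II)** $N$ is a seminorm on a linear space of functions on $[a,b]$, with finite-dimensional null space $\mathcal M$. The map $X$ is injective on $\mathcal M$, and $v>0$. For some $C_0<\infty$, every $g$ is within uniform distance $C_0N(g)$ of $\mathcal M$.

In the exponential model, (II) holds for every design, because
$$
g(x)=g(x_0)e^{\lambda(x-x_0)}+\int_{x_0}^xe^{\lambda(x-z)}r(z)\,dz .
$$
The definitions of $\mathcal R$, $\omega$ and $\tilde g_\eta$ make sense for any $N$ satisfying (II).

### 5.1. Conditional Bias and Variance

For $\delta\ge0$, let $\psi$ be the unique solution of
$$
\psi=\omega(\delta,\tau(\psi)),\qquad\text{and put}\qquad t=\tau(\psi),\quad S=v_++\psi. \tag{5}
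$$

**Theorem 1 (Conditional Bias and Variance).** *Assume (I) and (II), and let $\eta>0$.*

*(a) If $g\in\mathcal M$, then*
$$
\mathrm{Bias}(\tilde g_\eta)=0,\qquad \mathrm{Var}(\tilde g_\eta)\le(1+\eta)v^2 .
$$

*(b) For every $\delta\ge0$ and every $g\in\mathcal G(\delta)$,*
$$
|\mathrm{Bias}(\tilde g_\eta)|\le\psi+6S/t,\qquad \mathrm{MSE}(\tilde g_\eta,g)\le v^2+(\psi+6S/t)^2 .
$$

**Theorem 2 (Optimality Under Misspecification).** *Assume (I) and (II). For all $\delta\ge0$ and $\eta>0$,*
$$
v^2+\psi^2-\frac{15\sqrt{\log t}}{t}S^2\ \le\ \mathcal R(\delta,\eta)\ \le\ \sup_{g\in\mathcal G(\delta)}\mathrm{MSE}(\tilde g_\eta,g)\ \le\ v^2+\psi^2+\frac{30}{t}S^2. \tag{6}
$$
*Consequently there is an absolute constant $C$ such that, for $\eta\le e^{-2}$,*
$$
\sup_{\delta\ge0}\ \frac{\sup_{g\in\mathcal G(\delta)}\mathrm{MSE}(\tilde g_\eta,g)}{\mathcal R(\delta,\eta)}\ \le\ 1+C\sqrt{\frac{\log\log(1/\eta)}{\log(1/\eta)}}. \tag{7}
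$$

The constant in (7) does not depend on $n$, the design, $x_0$, $\lambda$, the variances or the norm. Boundary points, gaps in the design and extrapolation are therefore all covered. For fixed $\eta$, the two ends of (6) are also asymptotically equal whenever $\psi/v\to\infty$.

Part of Theorem 1 extends to independent errors with $\mathrm Ee^{z\varepsilon_i}\le e^{z^2\sigma_i^2/2}$ for all $z$. The root MSE is then at most $(1+\sqrt\eta)v$ on $\mathcal M$ and at most $v+\psi+6S/t$ on $\mathcal G(\delta)$. The bias on $\mathcal M$ remains zero if the errors are symmetric.

### 5.2. Asymptotic Risk

We now evaluate the optimal risk in the exponential model, allowing the design density to vanish at $x_0$.

**(III)** The $x_i$ are independent with a density $f$ such that $f(x)/|x-x_0|^\alpha\to f_0\in(0,\infty)$ as $x\to x_0$, for some $\alpha\ge0$. Also $\sigma_i=\sigma(x_i)$ for a continuous positive function $\sigma$. The norm is $\|r\|=\max_{0\le p<m}\|r^{(p)}\|_\infty$ for an integer $m\ge1$.

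Let $\mathcal I=\mathbb R$ if $x_0\in(a,b)$, and let $\mathcal I$ be the corresponding half-line if $x_0$ is an endpoint. Put $q=2m+1+\alpha$ and
$$
A=\sup\Big\{U(0):\ \|U^{(m)}\|_{L^\infty(\mathcal I)}\le1,\ \int_{\mathcal I}U(z)^2|z|^\alpha dz\le1\Big\}. \tag{8}
$$

**Theorem 3 (Asymptotic Risk).** *Assume (I) and (III). Let $\delta=\delta_n$ be bounded, let $\eta=\eta_n>0$, and suppose that*
$$
\bar t^{\,2}=2\log\{(n\delta^2)^{(1+\alpha)/q}/\eta\}
$$
*tends to infinity and is $o(n\delta^2)$. Then $\mathcal R(\delta,\eta)$ and $\sup_{\mathcal G(\delta)}\mathrm{MSE}(\tilde g_\eta,g)$ both equal*
$$
A^2\delta^2\Big(\frac{\sigma^2(x_0)\,\bar t^{\,2}}{f_0\,n\delta^2}\Big)^{2m/q}\{1+o_p(1)\}.
$$

For $m=1$ the extremal function in (8) is $(A-|z|)_+$. If also $\alpha=0$, $x_0$ is interior and $\eta$ is fixed, then $A^3=3/2$ and the optimal risk is asymptotic to
$$
\Big(\frac{\sigma^2(x_0)\,\delta\log(n\delta^2)}{nf(x_0)}\Big)^{2/3} \tag{9}
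$$
whenever $\delta$ is bounded and $n\delta^2\to\infty$. At an endpoint, (9) is multiplied by $2^{2/3}$. For fixed $\delta$ and $\alpha=0$, the constant has the optimal-recovery form familiar from [18, 20]. Adaptive rates for vanishing densities were studied by Gaïffas [11].

### 5.3. Unknown Parameters and Nonlinear Equations

In practice $\lambda$ and the error variance are estimated. We return to model (1), where $\lambda$ may be a vector. Let $g_\vartheta$ solve the equation with $r=0$ and $\vartheta=(g(a),\lambda)$, and put $\dot g_\vartheta=\partial g_\vartheta/\partial\vartheta$.

**(IV)** The errors are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ unknown. The $x_i$ are independent with a continuous density $f\ge1/M$, and $x_0\in(a,b)$. The function $F$ is infinitely differentiable, and its derivative in the second argument is bounded when $\lambda$ is bounded. The parameter $\vartheta$ lies in a compact convex set $\Theta$. On $\Theta$, the map $\vartheta\mapsto g_\vartheta$ is injective and the components of $\dot g_\vartheta$ are linearly independent functions.

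For exponential growth, the conditions on $F$ and $g_\vartheta$ hold when $g(a)\ne0$ on $\Theta$. Let $\mathcal U(\delta)$ be the set of $g$ such that $\|g'-F(\cdot,g,\lambda)\|_\infty\le\delta$ for some $\lambda$ with $(g(a),\lambda)\in\Theta$. The Cramér–Rao bound is now
$$
v_\vartheta^2=\sigma^2\dot g_\vartheta(x_0)^\top\Big\{\sum_i\dot g_\vartheta(x_i)\dot g_\vartheta(x_i)^\top\Big\}^{-1}\dot g_\vartheta(x_0).
$$

**Theorem 4 (Unknown Parameters).** *Assume (IV) and fix $\eta>0$. There is an estimator $\tilde g^*$, depending only on the data and on $F,\Theta,M,\eta$, with the following properties.*

*(a) $\sup_{\vartheta\in\Theta}\mathrm{MSE}(\tilde g^*,g_\vartheta)/v_\vartheta^2\le1+\eta+o_p(1)$.*

*(b) If $\delta=\delta_n\le M$ and $n\delta^2\to\infty$, its maximum MSE over $\mathcal U(\delta)$ is at most $1+o_p(1)$ times (9).*

*(c) For such $\delta$, fix any $\vartheta\in\Theta$ and $C_1<\infty$. Every estimator with $\mathrm{MSE}\le C_1/n$ at $g_\vartheta$ has maximum MSE over $\mathcal U(\delta)$ at least $1-o_p(1)$ times (9).*

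The estimator fits $\vartheta$ and $\sigma$ on a small pilot sample, linearizes about the fitted solution, and applies (3) to the remaining data.

### 5.4. Theoretical Comparison of Estimators

Table 1 compares the estimators at an interior point with $f(x_0)>0$. The first row uses the bias orders and variance in [13], where $R(K)=\int K^2$. The last column is derived in Section 6.

| Method | Bias if $r=0$ | Variance if $r=0$ | MSE for the curves of Section 6 |
|---|---|---|---|
| $\mathrm{DE}_k$, $k\ge2$ | order $h^{k+1}$ ($k$ odd), $h^{k+2}$ ($k$ even) | $\sim\sigma^2R(K)/\{nhf(x_0)\}$ | order $n^{-4/5}$ at best |
| Least squares | $0$ | $v^2\asymp1/n$ | order $1$, except at finitely many $x_0$ |
| $\tilde g_\eta$ | $0$ | $\le(1+\eta)v^2$ | $O_p\{(\log n/n)^{2m/(2m+1)}\}$ |

**Table 1.** Conditional bias, variance and risk under misspecification.

The nonlinearity of (3) is necessary. Suppose a linear estimator has variance $O(1/n)$. By the Cauchy–Schwarz inequality, a bump of small fixed width $h_0$ and height of order $\delta h_0^m$ changes its mean by only $O_p(\delta h_0^{m+1/2})$. Its maximum bias over $\mathcal G(\delta)$ is therefore at least of order $\delta$. This applies to $\mathrm{DE}_k$ for every choice of degree and bandwidth made without the responses.

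Efficiency also has a price. If $\delta$ is known and efficiency is not required, (4) with $h\asymp(n\delta^2)^{-1/3}$ has maximum risk of order $(\delta/n)^{2/3}$. Theorems 3 and 4 show that the extra logarithm in (9) cannot be removed and that its constant cannot be lowered.

## 6. Analytical Study on Misspecified Model

The simulations in [13] use $g(x)=e^{x-\lambda_2x^2}$ with $0<\lambda_2\le1/2$, the working value $\lambda=1$, and a uniform design on $[0,1]$. We compare the estimators on these curves analytically.

Put $d_i=x_i-x_0$ and $p_k(d)=\sum_{j\le k}(\lambda d)^j/j!$. For a symmetric, bounded, compactly supported kernel $K$ with moments $\mu_j$, the $\mathrm{DE}_k$ estimator has
$$
\mathrm{Bias}(\hat g_k)=\frac{\sum_iK_h(d_i)p_k(d_i)\{g(x_i)-g(x_0)p_k(d_i)\}}{\sum_iK_h(d_i)p_k(d_i)^2}.
$$
Let $x_0$ be interior, let $f$ be positive and continuously differentiable, and suppose that $h\to0$ and $nh^3\to\infty$. Then
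$$
n^{-1}\sum_iK_h(d_i)d_i^j=h^j\{\mu_jf(x_0)+h\mu_{j+1}f'(x_0)+o_p(h)\}.
$$
For $k\ge2$ and $g\in C^2$, we have $g(x_0+d)-g(x_0)p_k(d)=rd+\tfrac12(r'+\lambda r)d^2+o(d^2)$, with $r$ and $r'$ evaluated at $x_0$. Hence
$$
\mathrm{Bias}(\hat g_k)=h^2\mu_2\Big\{\frac{r'}2+\Big(\frac{3\lambda}2+\frac{f'}f\Big)r\Big\}(x_0)+o_p(h^2). \tag{10}
$$
The leading term does not depend on $k$. For the curves above, $r=-2\lambda_2xg$, so this term is
$$
-\lambda_2(1+4x_0-2\lambda_2x_0^2)\,g(x_0)\,h^2\mu_2\ne0 .
$$
Balancing it against the variance gives an MSE of order $n^{-4/5}$, however large the fixed degree is.

The least-squares bias converges to a nonzero analytic function of $x_0$. By contrast, these curves have $N(g)<\infty$ for every $m$, so Theorem 3 gives the last entry of Table 1. With $m=3$ the rate is already $(\log n/n)^{6/7}$.

The same calculation with $r=0$ corrects the even-degree formula in Theorem 1 of [13]. For even $k\ge2$, the leading bias is
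$$
\frac{\lambda^{k+1}g(x_0)}{(k+1)!}\Big\{\frac{k+3}{k+2}\lambda+\frac{f'(x_0)}{f(x_0)}\Big\}h^{k+2}\mu_{k+2}.
$$
The formula printed there has $\lambda/(k+2)$ in the braces, which omits the contribution of the linear term of $p_k$.

## 7. Discussion

Under a correct equation, $\tilde g_\eta$ has no smoothing bias and nearly the parametric variance. Under an incorrect one, no equally efficient estimator improves on its worst-case risk to first order, even with knowledge of $\delta$.

The results have limits. The sharp statements assume Gaussian errors, whereas the expansions in [13] need only uncorrelated errors. The norm, and hence the smoothness $m$, is chosen in advance. Theorem 4 covers bounded residuals at interior points. Finally, the factor in (7) converges slowly and we have not optimized the constants, so numerical work would be needed to tune the thresholds for small samples.

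## Appendix: Proof of Theorems

### A.1. Preliminaries

Adding an element of $\mathcal M$ to $g$ changes none of $N(g)$, $\phi(g)$ and $QXg$. In the definitions of $\omega$ and $\beta$ we may therefore assume $PXg=0$, in which case $\phi(g)=g(x_0)$. By (II), the set $\{(\phi(g),QXg):N(g)\le1\}$ is bounded. It is also convex and symmetric.

**Lemma 1.**

1. *The function $\beta$ attains its minimum.*
2. *The functions $(v_++s)/\tau(s)^2$ and $(v_++s)/\tau(s)$ increase with $s$.*
3. *The function $\omega(\delta,t)$ is nondecreasing in $t$, and $\omega(\delta,t)/t$ is nonincreasing. Equation (5) has a unique root, and $\omega(\delta,\tau(s))\le s$ if and only if $s\ge\psi$.*
4. *For each $t>0$ there is a $u$ in the range of $Q$ with $\delta\beta(u)+t|u|\le\omega(\delta,t)$.*

*Proof.* (1) The function $\beta$ is finite and convex. It depends only on the projection of $u$ onto the span of the vectors $QXg$, and it tends to infinity on that span.

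(2) The function $x/\log x$ increases for $x\ge e$, and $\tau$ is increasing.

(3) The first claim is clear, and the second follows by shrinking $g$. Together they make $\omega(\delta,\cdot)$ continuous on $(0,\infty)$. By part 2, $s/\tau(s)$ increases strictly from $0$ to $\infty$. Hence $\{s-\omega(\delta,\tau(s))\}/\tau(s)$ is continuous and strictly increasing, is nonpositive at $0$, and tends to infinity.

(4) This is the duality of Donoho [7]. On the range of $Q$, let
$$
H(y)=\sup\{\phi(g):N(g)\le\delta,\ |QXg-y|\le t\}.
$$
This function is concave, bounded above, and finite for $|y|\le t$. It therefore has a supergradient $u$ at $0$. Given $g\in\mathcal G(\delta)$, take $y=QXg-tu/|u|$, or $y=QXg$ if $u=0$. Then
$$
\phi(g)\le H(y)\le\omega(\delta,t)+\langle u,Xg\rangle-t|u| .
$$
Take the supremum over $g$ and use symmetry. ∎

### A.2. Proof of Theorem 1

Write $Y=Xg+\xi$. For later use we allow $\xi\sim\mathcal N(0,\varsigma^2I)$ with any $\varsigma\le1$.

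Put $D_j=\tilde g^{(j)}-T_0$. Then $D_0=0$, and $D_j$ is the point nearest to $D_{j-1}$ in the interval $I_j$ with center $\langle u_j,Y\rangle$ and half-width $c_j$. Thus $D_J$ is an odd function of $QY$, and it is independent of $\langle w_0,\xi\rangle$. With $\phi=\phi(g)$,
$$
\tilde g_\eta-g(x_0)=\langle w_0,\xi\rangle+(D_J-\phi),\qquad \mathrm{MSE}\le v^2+\mathrm E(D_J-\phi)^2. \tag{11}
$$

*Step 1: the noise.* Let $\zeta_j=\langle u_j,\xi\rangle$ and $W=\max_{1\le j\le J}(|\zeta_j|-c_j)_+$, with $W=0$ if $J=0$. We have $\Pr(|\zeta_j|>s_jx)\le2e^{-x^2/2}$ and $s_j^2e^{-\tau_j^2/2}\le\kappa^2$. Therefore
$$
\mathrm E(|\zeta_j|-c_j)_+^2\le4s_j^2\int_0^\infty xe^{-(\tau_j+1+x)^2/2}dx\le\frac{4s_j^2e^{-(\tau_j+1)^2/2}}{(\tau_j+1)^2}\le\frac{4\kappa^2e^{-\tau_j-1/2}}{\tau_j^2}.
$$
The last expression decreases in $j$. Comparing the sum with an integral, using $dj=\tau^3d\tau$ and $\tau_0\ge2$, gives
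$$
\mathrm EW^2\le4e^{-1/2}\kappa^2\int_2^\infty\tau e^{-\tau}d\tau=12e^{-5/2}\kappa^2\le\kappa^2 .
$$

*Step 2: a pathwise bound.* Let $g\in\mathcal G(\delta)$ and fix $0\le j\le J$. The center of $I_j$ is within $\delta\beta_j+|\zeta_j|$ of $\phi$, so
$$
|D_j-\phi|\le\delta\beta_j+c_j+|\zeta_j| .
$$
This also holds for $j=0$, where $c_0=\zeta_0=0$. For $l>j$, projection onto an interval satisfies
$$
|D_l-\phi|\le\max\{|D_{l-1}-\phi|,\ \operatorname{dist}(\phi,I_l)\}.
$$
Since $\beta_l\le\beta_j$, we have $\operatorname{dist}(\phi,I_l)\le\delta\beta_j+W$. By induction, $|D_J-\phi|\le\delta\beta_j+c_j+|\zeta_j|+W$. Hence
$$
\{\mathrm E(D_J-\phi)^2\}^{1/2}\le\delta\beta_j+(\tau_j+2)s_j+\kappa\qquad(0\le j\le J). \tag{12}
$$

If $g\in\mathcal M$, then $\phi=0$ and $QY=Q\xi$ is symmetric, so $\mathrm ED_J=0$. Taking $\delta=0$ and $j=0$ in (12) proves (a).

*Step 3: the choice of $j$.* Lemma 1 at $t=\tau(\psi)$ gives a $u$ with $\delta\beta(u)+t|u|\le\psi$. Let $j$ be the first index with $s_j\ge|u|$, or $j=J$ if there is none up to $J$. In both cases $\beta_j\le\beta(u)$. Also $\kappa=Se^{-t^2/4}\le S/t$. If $j=0$, the right side of (12) is thus at most $\psi+S/t$.

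If $j\ge1$, then $s_{j-1}<|u|\le\psi/t$, so $\tau_{j-1}\le t$. The definition of the grid gives $\tau_j^2-\tau_{j-1}^2\le2/\tau_{j-1}^2$. It follows that $\tau_j\le t+1/8$ and
$$
\frac{v_++s_j}{v_++s_{j-1}}=e^{(\tau_j^2-\tau_{j-1}^2)/4}\le1+\frac1{\tau_{j-1}^2}.
$$
By part 2 of Lemma 1, $s_j-s_{j-1}\le S/t^2$. Consequently
$$
(\tau_j+2)s_j\le\Big(t+\frac{17}8\Big)\Big(|u|+\frac S{t^2}\Big)\le t|u|+\Big(\frac{17}8+\frac{33}{16}\Big)\frac St .
$$
The right side of (12) is at most $\psi+6S/t$, and (11) proves (b). ∎

For sub-Gaussian errors, Steps 1–3 are unchanged, and Minkowski's inequality replaces independence in (11).

### A.3. Proof of Theorem 2

We need a constrained risk inequality of the type introduced in [4].

**Lemma 2.** *Suppose that under $P_1$ the log-likelihood ratio $\Lambda=\log(dP_1/dP_0)$ is $\mathcal N(d^2/2,d^2)$, where $0\le d\le t-z$ and $z>0$. If $\mathrm E_0D^2\le B$, then for $\theta>0$ and $0<\epsilon<1$,*
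$$
\mathrm E_1(D-\theta)^2\ge(1-\epsilon)^2\theta^2\Big[1-e^{-z^2/2}\Big\{1+\frac{e^{t^2/2}B}{\epsilon^2\theta^2}\Big\}\Big].
$$

*Proof.* Since $d^2/2+dz\le(t^2-z^2)/2$,
$$
P_1(D>\epsilon\theta)\le P_1(\Lambda>d^2/2+dz)+e^{(t^2-z^2)/2}P_0(D>\epsilon\theta).
$$
The first term is at most $e^{-z^2/2}$, and $P_0(D>\epsilon\theta)\le B/(\epsilon\theta)^2$. On the event $D\le\epsilon\theta$, the loss is at least $(1-\epsilon)^2\theta^2$. ∎

The middle inequality in (6) is Theorem 1(a). The last one follows from Theorem 1(b), because $\psi\le S$ and $t\ge2$.

For the first inequality, let $\hat g$ satisfy the constraint in (2), and let $R$ be its maximum risk over $\mathcal G(\delta)$. Take $g\in\mathcal G(\delta)$ with $PXg=0$. Draw $\ell\in\mathcal M$ at random with $X\ell\sim\mathcal N(0,VP)$, and let the regression function be $g+\ell$. Write $P_g$ for the marginal law of $Y$.

Put $c=V/(1+V)$. Given $Y$, the variable $\ell(x_0)$ has mean $cT_0$ and variance $cv^2$. With $D=\hat g-cT_0$, the Bayes risk is therefore $cv^2+\mathrm E_g\{D-g(x_0)\}^2$. Applying this to $g$ and to $0$ gives
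$$
\mathrm E_g\{D-\phi(g)\}^2\le R-cv^2,\qquad \mathrm E_0D^2\le\kappa^2+(1-c)v^2. \tag{13}
$$
Letting $V\to\infty$ shows that $R\ge v^2$.

Set $z=\sqrt{10\log t}$. If $\psi\le S/t$ or $z>t/2$, the left side of (6) is at most $v^2$, and we are done. Otherwise, Lemma 1 gives
$$
\omega(\delta,t-z)\ge\theta:=(1-z/t)\psi\ge S/(2t).
$$
Choose $g$ with $PXg=0$, $|Xg|\le t-z$ and $\phi(g)$ arbitrarily close to $\theta$. The laws $P_g$ and $P_0$ differ only by a shift of length $|Xg|$ in the standard Gaussian component $QY$. So Lemma 2 applies to (13).

Take $\epsilon=1/t$, and let $V\to\infty$ and $\phi(g)\to\theta$. Since $e^{t^2/2}\kappa^2=S^2$, the square bracket in Lemma 2 is at least $1-t^{-5}(1+4t^4)\ge1-5/t$. Thus
$$
R-v^2\ge\psi^2\Big(1-\frac1t\Big)^2\Big(1-\frac zt\Big)^2\Big(1-\frac5t\Big)\ge\psi^2-\frac{2z+7}{t}S^2 .
$$
As $2z+7\le15\sqrt{\log t}$, this proves (6).

For $t\ge4$ we have $e\kappa=Se^{1-t^2/4}\le S/2$, so $S^2\le8(v^2+\psi^2)$. By (6), the ratio in (7) is then at most $1+C\sqrt{\log t}/t$ once $t$ exceeds an absolute constant $t_1$. If $t\le t_1$ and $\eta\le1$, then $S\le ve^{t_1^2/4}$ and $\mathcal R\ge v^2$, so the same bound holds with a larger $C$. Finally, $t^2\ge2\log(1/\eta)$, which gives (7). ∎

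### A.4. Proof of Theorem 3

We use a rescaling argument in the manner of Donoho and Low [8]. Let
$$
h=\Big(\frac{\sigma^2(x_0)\bar t^{\,2}}{f_0n\delta^2}\Big)^{1/q},\qquad \bar\psi=A\delta h^m .
$$
The hypotheses give $h\to0$ and $nh^{1+\alpha}\to\infty$.

Let $\nu_n$ put mass $\sigma^2(x_0)/(f_0nh^{1+\alpha}\sigma_i^2)$ at each point $(x_i-x_0)/h$. By Chebyshev's inequality, $\nu_n$ converges vaguely in probability to $|z|^\alpha dz$ on $\mathcal I$. Also $nv^2$ converges in probability to a positive constant. Passing to almost surely convergent subsequences, we may treat these limits as deterministic.

For $g(x)=\delta h^mU((x-x_0)/h)$,
$$
|Xg|^2=\bar t^{\,2}\int U^2d\nu_n,\qquad r^{(p)}=\delta h^{m-1-p}\{U^{(p+1)}-\lambda hU^{(p)}\}. \tag{14}
$$
We show that $\omega(\delta,\bar t)\sim\bar\psi$.

*Lower bound.* The interpolation inequality on unit intervals shows that the functions admissible in (8) have uniformly bounded derivatives of orders $0,\dots,m-1$. Hence $0<A<\infty$. Multiplying by a slowly varying cutoff and shrinking slightly, we find a compactly supported $U$ with $U(0)>(1-\epsilon)A$ that satisfies both constraints in (8) strictly.

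By (14), the corresponding $g$ eventually has $N(g)\le\delta$ and $|Xg|\le\bar t$. Moreover $\phi(g)\ge g(x_0)-v\bar t$, and $v\bar t/\bar\psi\asymp h^{(1+\alpha)/2}\to0$. So $\liminf\omega(\delta,\bar t)/\bar\psi\ge1$.

*Upper bound.* Take nearly extremal $g_n$ with $PXg_n=0$, and let $U_n$ be their rescaled versions. By (14),
$$
|U_n^{(m)}-\lambda hU_n^{(m-1)}|\le1,\qquad \int U_n^2\,d\nu_n\le1 .
$$
Let $M_n=\max_{p<m}|U_n^{(p)}(0)|$. By Gronwall's inequality, the derivatives of $U_n$ up to order $m$ are $O(1+M_n)$ on compact sets.

Suppose $M_n\to\infty$ along a subsequence. By the Arzelà–Ascoli theorem, a further subsequence of $U_n/M_n$ converges locally, with its first $m-1$ derivatives, to a nonzero polynomial $U$ with $\int_{\mathcal I}U^2|z|^\alpha dz=0$. This is impossible, so $M_n$ is bounded. Every subsequence of $U_n$ then has a locally uniform limit point that is admissible in (8). Hence $\limsup U_n(0)\le A$.

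*Conclusion.* We have $v=o(\bar\psi)$ and $\bar\psi/\kappa\asymp e^{\bar t^2/4}\bar t^{\,2m/q}$. For $s=(1\pm\epsilon)\bar\psi$ it follows that $\tau(s)\sim\bar t$. By part 3 of Lemma 1, $\omega(\delta,\tau(s))\sim\bar\psi$, and therefore $\psi\sim\bar\psi$. Then $t\to\infty$ and $S\sim\bar\psi$, and (6) completes the proof. ∎

### A.5. Proof of Theorem 4

Let $n_1=\lceil n^{3/4}\rceil$, and call the first $n_1$ observations the pilot sample. Let $\bar\psi^2$ denote (9), and put $h=\bar\psi/\delta$ and $\bar t^{\,2}=\frac23\log(n\delta^2)$. In (b) and (c), $h\to0$ and $nh\to\infty$.

As in A.4, we pass to subsequences along which the empirical distribution functions of both subsamples converge uniformly and the kernel sums at bandwidth $h$ converge. Constants $C,c>0$ depend only on $F,\Theta,M,a,b$. Write $\|G\|_*=\max_{p\le2}\|G^{(p)}\|_\infty$.

*Step 1: the pilot estimates.* Let $g\in\mathcal U(\delta)$, $0\le\delta\le M$, have parameter $\vartheta$ and residual $r$. Gronwall's inequality gives
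$$
\|g-g_\vartheta\|_\infty+\|g'-g_\vartheta'\|_\infty\le C\delta .
$$
By (IV) and compactness, $\int(g_\vartheta-g_{\vartheta'})^2f\ge c|\vartheta-\vartheta'|^2$, and the eigenvalues of $\int\dot g_\vartheta\dot g_\vartheta^\top f$ are at least $c$. The functions $(g_\vartheta-g_{\vartheta'})/|\vartheta-\vartheta'|$ and $\dot g_\vartheta$ are bounded in $C^1$. For large $n$, both bounds therefore hold, with $c/2$, for averages over either subsample.

Let $\hat\vartheta$ be the pilot least-squares estimator over $\Theta$, and put $\Delta=g_{\hat\vartheta}-g_\vartheta$. Order the pilot sample by $x$. The definition of $\hat\vartheta$ and summation by parts give
$$
\frac c2|\hat\vartheta-\vartheta|^2\le\frac2{n_1}\sum_{i\le n_1}\{y_i-g_\vartheta(x_i)\}\Delta(x_i)\le C|\hat\vartheta-\vartheta|\Big(\delta+\max_{k\le n_1}\frac1{n_1}\Big|\sum_{i\le k}\varepsilon_i\Big|\Big).
$$

Following Rice [21], let $\tilde\sigma^2$ be half the mean squared difference of the responses over $n'=\lfloor n_1/2\rfloor$ disjoint pairs of neighboring pilot points. Since $g$ has bounded variation, $\tilde\sigma$ is within $C/\sqrt{n'}$ of a variable distributed as $\sigma(\chi^2_{n'}/n')^{1/2}$. Put $\hat\sigma=(1+n^{-1/3})\tilde\sigma$.

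The Gaussian maximal inequality and the chi-squared tail bound now show that
$$
|\hat\vartheta-\vartheta|\le C(\delta+n^{-1/3}),\qquad \sigma\le\hat\sigma\le(1+2n^{-1/3})\sigma, \tag{15}
$$
except with probability $o(1/n)$, uniformly in $g$.

*Step 2: the estimator.* Let $\mathcal M$ be the span of the components of $\dot g_{\hat\vartheta}$. For Lipschitz $G$, define
$$
N(G)=\inf\big\{\max(\|G_1'\|_\infty,\ \|G_2\|_*/L):\ G=\ell+G_1+G_2,\ \ell\in\mathcal M,\ G_1(x_0)=0\big\},
$$
with a constant $L$ chosen below. For large $n$ this seminorm satisfies (II) on the second subsample, with $nv^2$ bounded above and below on the event (15). For the lower bound, note that $\partial g_\vartheta(x_0)/\partial g(a)>0$.

Apply (3) to $y_i-g_{\hat\vartheta}(x_i)$, $i>n_1$, with $\sigma_i=\hat\sigma$. Add $g_{\hat\vartheta}(x_0)$, and truncate the result to a fixed interval containing all values $g(x_0)$, $g\in\mathcal U(M)$. This defines $\tilde g^*$.

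Truncation cannot increase the error, and the failure of (15) contributes $o(1/n)$ to the risk. We therefore condition on a pilot sample satisfying (15). Then A.2 applies with $\varsigma=\sigma/\hat\sigma$.

Put $G_1(x)=\int_{x_0}^xr$. The derivative of $g-g_\vartheta-G_1$ is $F(\cdot,g,\lambda)-F(\cdot,g_\vartheta,\lambda)$, so Step 1 gives $\|g-g_\vartheta-G_1\|_*\le C\delta$. Taylor's theorem gives
$$
\|g_\vartheta-g_{\hat\vartheta}-\dot g_{\hat\vartheta}^\top(\vartheta-\hat\vartheta)\|_*\le C(\delta+n^{-1/3})^2 .
$$
Since $\delta\le M$, we can choose $L$, depending only on $F,\Theta,M,a,b$, so that
$$
N(g-g_{\hat\vartheta})\le\delta':=\delta+n^{-2/3}.
$$

*Step 3: parts (a) and (b).* Suppose $N(G)\le\delta'$ and $PXG=0$, and take a nearly optimal decomposition of $G$. Then $X\ell=-PX(G_1+G_2)$. The eigenvalue bound of Step 1 gives $\|\ell\|_*\le C\delta'$, and hence
$$
\|\ell+G_2\|_*\le C\delta'. \tag{16}
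$$
In particular $|\phi(G)|=|G(x_0)|\le C\delta'$, so $\beta_0\le C$.

For $\delta=0$, inequalities (11) and (12) with $j=0$ bound the MSE by $v^2+(Cn^{-2/3}+\sqrt\eta\,v)^2$. By (15), $v/v_\vartheta\to1$ uniformly. This proves (a).

For (b), we have $\delta'\sim\delta$. Take weights $w_i\propto(h-|x_i-x_0|)_+$, $i>n_1$, that sum to one. They satisfy
$$
\sum w_i|x_i-x_0|\sim\frac h3,\qquad \sum w_i(x_i-x_0)=o(h),\qquad \sum w_i^2\sim\frac2{3nhf(x_0)} .
$$
If also $|XG|\le\bar t$, then (16) and the Cauchy–Schwarz inequality give
$$
G(x_0)\le\sum w_iG(x_i)+\delta'\Big\{\frac h3+o(h)\Big\}\le\hat\sigma\bar t\Big(\sum w_i^2\Big)^{1/2}+\frac{\bar\psi}3+o(\bar\psi)=\{1+o(1)\}\bar\psi .
$$
Thus $\omega(\delta',\bar t)\le\{1+o(1)\}\bar\psi$. Since $\tau((1+\epsilon)\bar\psi)\sim\bar t$, Lemma 1 shows that eventually $\psi\le(1+\epsilon)\bar\psi$. The bound in Theorem 1(b) increases with $\psi$, and $v_+=o(\bar\psi)$. This proves (b).

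*Step 4: part (c).* Fix $0<\epsilon<1$ and let
$$
g_1(x)=g_\vartheta(x)+(1-\epsilon)\delta\,(h-|x-x_0|)_+ .
$$
For large $n$ we have $g_1(a)=g_\vartheta(a)$, and the residual of $g_1$ is at most $(1-\epsilon)\delta(1+Ch)$. Hence $g_1\in\mathcal U(\delta)$. For the full sample and the true $\sigma$, $|X(g_1-g_\vartheta)|\sim(1-\epsilon)\bar t$.

Apply Lemma 2 with
$$
D=\hat g-g_\vartheta(x_0),\quad B=C_1/n,\quad \theta=(1-\epsilon)\bar\psi,\quad t=(1-\epsilon/2)\bar t,\quad z=\epsilon\bar t/4 .
$$
We have $e^{\bar t^2/2}=(n\delta^2)^{1/3}=O(n\bar\psi^2)$, so the square bracket in the lemma tends to one. The MSE at $g_1$ is therefore at least $\{(1-\epsilon)^4-o(1)\}\bar\psi^2$. Letting $\epsilon\to0$ proves (c). ∎
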